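# Sharp constraints from interspike-interval statistics on the oscillatory modes of integrate-and-fire populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firing-rate models obtained by eigenmode expansion take their time scales from the roots of $P_L(\lambda)=1$, where $P_L$ is the Laplace transform of the interspike interval (ISI) density. It has been unclear what measurable ISI statistics reveal about these roots. Here we answer this question for the non-real roots of one-dimensional integrate-and-fire neurons with constant input, white noise, arbitrary continuous drift, arbitrary absolute refractory period and finite mean ISI. Every oscillatory mode is simple and carries a harmonic number, and each harmonic occurs at most once. We determine, up to closure, exactly which finite lists of such eigenvalues, their amplitudes and the leading ISI cumulants can occur together. In the extreme cases, $P_L$ is a delay times an explicit rational function. As a consequence, every such neuron with a coefficient of variation (CV) below $0.5107\ldots$ has a first harmonic, and this constant is sharp. Rate and CV give no positive lower bound on the damping of that mode. The skewness confines the eigenvalue to an explicit disk when firing is sufficiently regular, and higher cumulants determine it at a geometric rate when the ISI tail is exponentially bounded. Finally, we prove that a leaky integrate-and-fire population without refractory period has no oscillatory mode, at any noise intensity, if the mean input is at most the midpoint between reset and threshold.

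## I. Introduction

A firing-rate model is useful only if its time scales are those of the population it describes. In the model of Wilson and Cowan [1], the time constant is chosen by hand. Eigenmode expansions of population density equations [2,3] replace it by eigenvalues computed from the neuron model. Complex eigenvalues are of particular interest, because they describe the damped oscillations caused by partial spike synchronization.

The drift of a real neuron is rarely known, whereas its ISI statistics can be measured. Schaffer, Ostojic and Abbott [4] found empirically that, for regular firing, the leading eigenvalue depends only on the rate $r$ and the coefficient of variation $C_V$. Pietras, Gallice and Schwalger [5] derived the characteristic equation $P_L(\lambda)=1$ for general renewal neurons and obtained the law $\lambda_1\approx 2\pi ir-2\pi^2rC_V^2$ from a Gaussian approximation. They also found that models with equal rate and CV can have very different eigenvalues. They asked whether further statistics, such as the skewness, constrain the eigenvalue, and how to find it when $P_L$ is unknown at complex arguments.

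Since then, Vinci and Mattia [6] have related ISI moments to sums over the whole spectrum. Falorsi, Vinci and Mattia [7] have put the characteristic equation on a rigorous operator-theoretic footing, including refractoriness and defective eigenvalues. They report numerically that complex eigenvalues of the leaky model appear above the midpoint between reset and threshold. To our knowledge, no sharp model-independent constraint on an individual eigenvalue is known.

In this paper, we find all such constraints for the oscillatory modes of white-noise-driven integrate-and-fire (IF) neurons. The main result, Theorem 2, describes the closure of the set of jointly possible eigenvalues, amplitudes and ISI cumulants. It plays the role that Karpelevich's theorem [8] and its variants for cyclic chains [9] play for stochastic matrices, with spike statistics in place of the number of states.

We start from the description of diffusion hitting times by Kent and Yamazato [10,11], written in the level-crossing form that Kwaśnicki [12] used for bell-shaped functions. Our sign-change argument is modeled on the Chebyshev–Markov–Krein theory of moments [13]. That theory does not apply directly, because the class of IF neurons is not convex. Related extremal structures occur for hyperbolic polynomials [14] and in three-moment matching by phase-type laws [15].

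Section II introduces the model. Section III contains the classification of the modes, the main theorem and its consequences. Specific neuron models are treated in Sec. IV, and limitations are discussed in Sec. V. The longer proofs are given in the Appendix.

## II. Integrate-and-fire model

### A. Microscopic model

An *IF neuron* obeys

$$\dot v=f(v)+\sqrt{2D}\,\xi(t),\tag{1}$$

where $f$ is continuous and includes the constant input, $D>0$, and $\xi$ is Gaussian white noise. On reaching $V_{\rm th}$, the neuron fires, waits for a time $\Delta\ge0$, and restarts at $V_{\rm r}<V_{\rm th}$. There is either a reflecting barrier at $v_-\le V_{\rm r}$ or no barrier ($v_-=-\infty$).

We assume that the ISI $T$ has finite mean. We write $P_L(s)=\langle e^{-sT}\rangle$ and denote the cumulants of $T$ by $\kappa_j$. The rate, CV and skewness are

$$r=1/\kappa_1,\qquad C_V=\sqrt{\kappa_2}/\kappa_1,\qquad \mathrm{Sk}=\kappa_3/\kappa_2^{3/2}.$$

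### B. Macroscopic dynamics: characteristic equation

After a synchronous spike, the activity of an uncoupled population has the Laplace transform $P_L/(1-P_L)$. A simple root of

$$P_L(\lambda)=1\tag{2}$$

contributes a term $Fe^{\lambda t}$ with amplitude $F=-1/P_L'(\lambda)$ [5]. An *oscillatory mode* is a root in the upper half-plane $\mathbb H$, where $P_L$ is defined by analytic continuation. For a finite barrier, these roots and their conjugates are the non-real eigenvalues of the Fokker–Planck generator, with the same multiplicities [7, Theorem 3.3].

For general renewal neurons, finitely many moments say nothing about the location of a mode.

**Proposition 1.** *Let $P$ be a continuous, compactly supported ISI density. Let $k\ge1$ and $\lambda\in\mathbb H$ with $\operatorname{Re}\lambda<0$. Some compactly supported ISI density has the same first $k$ moments as $P$ and satisfies Eq. (2) at $\lambda$.*

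*Proof.* Assume $P_L(\lambda)\neq1$, and let $I$ be an interval on which $P$ is bounded away from zero. Put $g_\ell=1_{[\ell,\ell+1]}-p_\ell1_I$, where the polynomial $p_\ell=O(\ell^k)$ of degree at most $k$ makes the moments of order $0,\dots,k$ vanish. The transform of $g_\ell$ at $\lambda$ is $e^{-\lambda\ell}(1-e^{-\lambda})/\lambda+O(\ell^k)$, which spirals to infinity exponentially fast. Hence $P+\epsilon g_\ell$ satisfies Eq. (2) for some arbitrarily large $\ell$ and exponentially small $\epsilon>0$. It is then nonnegative. ∎

### C. Distribution of time constants

IF neurons have more structure. The following lemma restates the known factorization of hitting times [10,11]; Appendix A gives a short derivation.

**Lemma 1.** *For every IF neuron,*

$$\Phi(s):=-\log P_L(s)=\int_{[0,\infty)}\frac{s}{1+\theta s}\,\sigma(d\theta),\qquad s\notin(-\infty,0],\tag{3}$$

*with a finite measure*

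$$\sigma=\Delta\,\delta_0+\eta(\theta)\,d\theta,\qquad \eta=N+\zeta,\qquad N(\theta)=\#\{j:\theta_j>\theta\},\tag{4}$$

*where $\theta_1\ge\theta_2\ge\dots\ge0$ and $0\le\zeta\le1$.*

Every nonzero finite measure of the form (4) defines an ISI law through Eq. (3). We call it an *admissible neuron*. With $z=-1/s$, which maps $\mathbb H$ onto itself,

$$\Phi(s)=G(z):=\int\frac{\sigma(d\theta)}{\theta-z},\qquad \kappa_j=j!\int\theta^{j-1}\sigma(d\theta).\tag{5}$$

We put $\rho=1/\sup\operatorname{supp}\sigma$. Since $-\rho$ is the rightmost real singularity of $\Phi$, $\rho$ is the exponential decay rate of the ISI tail.

## III. Oscillatory spectrum and ISI statistics

### A. One mode per harmonic

Because $\operatorname{Im}\Phi>0$ on $\mathbb H$, the oscillatory modes are the solutions of

$$\Phi(\lambda)=2\pi in,\qquad n=1,2,\dots\tag{6}$$

We call a solution the *$n$th harmonic* $\lambda_n$. Its amplitude is $F_n=1/\Phi'(\lambda_n)$.

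**Theorem 1.** *Consider an admissible neuron.*

*(a) For each $n$, Eq. (6) has at most one solution in $\mathbb H$, counted with multiplicity.*

*(b) If $\eta\not\equiv0$ and $\lambda_n$ exists with $\operatorname{Re}\lambda_n>-\rho$, then all lower harmonics exist and $\operatorname{Re}\lambda_n<\dots<\operatorname{Re}\lambda_1<0$.*

By (a), the defective eigenvalues found in Ref. [7] can occur only on the real axis. Equation (2) has no nonzero real root above $-\rho$. So by (b), $\lambda_1$ is the dominant eigenvalue whenever any nonzero root has real part above $-\rho$.

*Proof.* (a) Let $\tilde\sigma=\sigma-2n\,d\theta$ on the whole real line, with integrals taken as limits over $[-R,R]$. Since $\int d\theta/(\theta-z)=i\pi$ on $\mathbb H$, Eq. (6) reads $\int\tilde\sigma(d\theta)/(\theta-z)=0$.

Suppose there are two solutions $z_1,z_2$, or a double solution $z_1=z_2$. Complex conjugation and partial fractions give

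$$\int\frac{\theta\,(\theta_{2n}-\theta)}{|\theta-z_1|^2|\theta-z_2|^2}\,\tilde\sigma(d\theta)=0.$$

The density of $\tilde\sigma$ is $-2n$ for $\theta<0$. By Eq. (4), it is nonnegative on $(0,\theta_{2n})$ and nonpositive beyond $\theta_{2n}$. The integral is therefore strictly positive, a contradiction.

(b) Equation (3) gives $\operatorname{Re}\Phi>0$ for $\operatorname{Re}s\ge0$, $s\neq0$. For $s\in\mathbb H$ with $\operatorname{Re}s>-\rho$, the derivative $\Phi'=\int(1+\theta s)^{-2}d\sigma$ has negative imaginary part. Follow the solution of $\Phi(s)=iy$ from $\lambda_n$ as $y$ decreases to $2\pi$. Since $d\operatorname{Re}s/dy=\operatorname{Im}\Phi'/|\Phi'|^2<0$, its real part increases, and it stays negative.

The solution cannot reach the real axis, where $\Phi$ is real. It also stays bounded. If $\Delta>0$, this follows from $\operatorname{Im}s\le y/\Delta$. If $\Delta=0$, then $\theta_1>0$, because $\zeta$ contributes at most $\pi$ to $\operatorname{Im}\Phi$. The real part of each kernel in Eq. (3) is nondecreasing in $\operatorname{Im}s$, so

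$$0=\operatorname{Re}\Phi(s)\ge\Phi(\operatorname{Re}s)+\log\frac{|1+\theta_1s|}{1+\theta_1\operatorname{Re}s},$$

which bounds $|s|$. The solution thus continues to $y=2\pi$. ∎

We will use the following consequence repeatedly.

**Continuity.** Weak convergence of admissible neurons implies locally uniform convergence of $\Phi$ on $\mathbb H$. If the limit has an $n$th harmonic, Hurwitz's theorem and Theorem 1(a) show that the approximating neurons eventually have one, and that $\lambda_n$ and $F_n$ converge.

### B. Canonical neurons and the main theorem

We call an admissible neuron *canonical* if $\eta$ is an integer-valued step function with finitely many steps. Let $b_1<\dots<b_p$ be its downward jumps, and put $b_0=0$. By Eq. (4), $\eta$ rises by at most one on each *block* $(b_{j-1},b_j)$, and it vanishes beyond $b_p$. Canonical neurons are therefore exactly those with

$$P_L(s)=e^{-\Delta s}\prod_{j=1}^p\frac{1+a_js}{(1+b_js)^{m_j}},\qquad 0\le a_1<b_1\le a_2<\dots<b_p,\tag{7}$$

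and integers $m_j\ge1$. Their density is

$$\eta=\sum_j\big[(m_j-1)1_{(0,b_j)}+1_{(a_j,b_j)}\big].\tag{8}$$

With $p$ the number of distinct poles of $P_L$, we define the *index* as $2p$ if $\Delta=0$ and $2p+1$ if $\Delta>0$.

Fix $k\ge1$ and finite, possibly empty, sets $\mathcal N'\subset\mathcal N$ of harmonic numbers. The *data* of a neuron that has these harmonics are

$$\mathcal D=\big(\kappa_1,\dots,\kappa_k;\ (\lambda_n)_{n\in\mathcal N};\ (F_n)_{n\in\mathcal N'}\big).$$

They consist of $d=k+2|\mathcal N|+2|\mathcal N'|$ real numbers. We always require $\kappa_1>0$, $\lambda_n\in\mathbb H$ and $F_n\ne0$.

**Theorem 2.** *(a) If an admissible neuron with $\kappa_{k+1}<\infty$ has data $\mathcal D$, then exactly one canonical neuron of index at most $d$ has the same data. Its next cumulant satisfies $\kappa^*_{k+1}(\mathcal D)\le\kappa_{k+1}$, with equality only if the two ISI laws coincide.*

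*(b) A pair $(\mathcal D,\kappa)$ with $\kappa\in\mathbb R$ is a limit of the pairs (data, $\kappa_{k+1}$) of IF neurons if and only if $\mathcal D$ is the data of a canonical neuron of index at most $d$ and $\kappa\ge\kappa^*_{k+1}(\mathcal D)$.*

For example, take $k=1$ and $\mathcal N'=\mathcal N=\{1,\dots,q\}$. Every $q$-mode relaxation model $r+2\operatorname{Re}\sum_{n\le q}F_ne^{\lambda_nt}$ of an IF neuron with finite CV is then also the model of a unique neuron (7) of index at most $4q+1$.

The proof uses three lemmas. For a real polynomial $W>0$ on $[0,\infty)$, put $M_j(\sigma)=\int\theta^jW^{-1}d\sigma$.

**Lemma 2.** *Let $\sigma$ be admissible with $M_d(\sigma)<\infty$, and let $\sigma^*$ be canonical of index $e\le d$. If $M_j(\sigma)=M_j(\sigma^*)$ for $0\le j<d$, then $M_d(\sigma)\ge M_d(\sigma^*)$. If equality holds, or if $e<d$, then $\sigma=\sigma^*$.*

*Proof.* On a block of $\sigma^*$, the integer-valued function $N-\eta^*$ is nonincreasing. Where it is nonnegative, $\eta\ge\eta^*$. Where it is at most $-1$, we have $\eta\le\eta^*$ because $\zeta\le1$. Hence there is $c_j\in[b_{j-1},b_j]$ with $\eta\ge\eta^*$ on $(b_{j-1},c_j)$ and $\eta\le\eta^*$ on $(c_j,b_j)$. Beyond $b_p$, we have $\eta\ge0=\eta^*$.

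Let $Q=\prod_j(\theta-c_j)(\theta-b_j)$, multiplied by $\theta$ if $\Delta^*>0$. Then $Q$ is monic of degree $e$, and the measure $Q\,(\sigma-\sigma^*)$ is nonnegative, including at $\theta=0$. Therefore

$$M_e(\sigma)-M_e(\sigma^*)=\int\frac QW\,d(\sigma-\sigma^*)\ge0.$$

If this vanishes, as it must for $e<d$, then $\eta=\eta^*$ almost everywhere. Equality of $M_0$ then gives $\Delta=\Delta^*$. ∎

The other two lemmas are proved in Appendix B.

**Lemma 3.** *(i) The canonical neurons of index exactly $d$ are in bijection with a nonempty open set $\Omega_d\subset\mathbb R^d$. Integrals of continuous functions depend continuously on the point of $\Omega_d$.*

*(ii) Consider a sequence of canonical neurons of index at most $d$, with $\kappa_1$, $1/\kappa_1$ and $\kappa_{k+1}$ bounded for some $k\ge1$. A subsequence converges weakly to a canonical neuron of index at most $d$. Along it, $\kappa_1,\dots,\kappa_k$ converge to those of the limit, and $\kappa_{k+1}$ is lower semicontinuous.*

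**Lemma 4.** *For every canonical neuron, there are IF neurons with smooth drift, a finite barrier and the same $\Delta$ whose transforms converge to (7), locally uniformly on $\mathbb C\setminus\{-1/b_1,\dots,-1/b_p\}$.*

*Proof of Theorem 2.* (a) Put $z_n=-1/\lambda_n$ and

$$W(\theta)=\prod_{n\in\mathcal N}|\theta-z_n|^2\prod_{n\in\mathcal N'}|\theta-z_n|^2.$$

By partial fractions and Eq. (5), prescribing $\mathcal D$ is equivalent to prescribing $M=(M_0,\dots,M_{d-1})$. For two measures with equal $M$, the difference of their $\kappa_{k+1}$ is $(k+1)!$ times the difference of their $M_d$. Lemma 2 thus gives the inequality. Applied in both directions, it shows that $M$ is injective on canonical neurons of index at most $d$, which gives uniqueness.

For existence, keep $W$ fixed. Let $\sigma_1$ be the given neuron, which we may assume is not itself canonical of index at most $d$. Choose any canonical $\sigma_0$ of index $d$. Join the two by admissible neurons $\sigma_t$, interpolating $\Delta$ and each $\theta_j$ linearly and setting

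$$\zeta_t=(1-t)^2\zeta_0+t^2\zeta_1+t(1-t)1_{(0,1)}.$$

For $0<t<1$, we have $0<\zeta_t<1$ on $(0,1)$, so $\sigma_t$ is not canonical. Hence no $\sigma_t$, $0\le t\le1$, is canonical of index below $d$. Both $M(\sigma_t)$ and $\kappa_{k+1}(\sigma_t)$ are continuous in $t$.

Let $I=\{t:M(\sigma_t)\in M(\Omega_d)\}$, which contains $0$. The map $M:\Omega_d\to\mathbb R^d$ is continuous and injective. Its image is open by invariance of domain, so $I$ is open in $[0,1]$.

Now let $t_i\in I$ tend to $t$. The canonical representatives of $\sigma_{t_i}$ have the same $\kappa_1$ and no larger $\kappa_{k+1}$. Lemma 3(ii) gives a canonical limit $\sigma^*$ of index at most $d$ with $M(\sigma^*)=M(\sigma_t)$. If its index were below $d$, Lemma 2 would give $\sigma_t=\sigma^*$, which is impossible. So $I$ is closed, and $1\in I$.

(b) For necessity, apply Lemma 3(ii) to the canonical representatives of the approximating IF neurons. The limit has data $\mathcal D$, and its $\kappa_{k+1}$ is at most $\kappa$.

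For sufficiency, add to the canonical density the indicator of $(\ell,\ell+\epsilon)$, where

$$\epsilon=\frac{\kappa-\kappa^*_{k+1}}{(k+1)!\,\ell^k}.$$

For large $\ell$, the result is again canonical. As $\ell\to\infty$, its data tend to $\mathcal D$ and its $\kappa_{k+1}$ tends to $\kappa$. Now apply Lemma 4. Convergence near $s=0$ gives convergence of all cumulants, and convergence on $\mathbb H$ gives that of the harmonics and amplitudes. ∎

### C. Constraints from rate and CV

For $k=1$, $\mathcal N=\{n\}$ and $\mathcal N'=\emptyset$, we have $d=3$. The ISIs of the relevant canonical neurons consist of a dead time and a mixture of two consecutive Erlang laws.

**Corollary.** *A triple $(r,C_V,\lambda_n)$ with $r>0$ and $\lambda_n\in\mathbb H$ is a limit of triples of IF neurons if and only if, for some $\Delta\ge0$, $0\le a\le b$ and integer $m\ge1$,*

$$\begin{gathered}\Delta\lambda_n+m\log(1+b\lambda_n)-\log(1+a\lambda_n)=2\pi in,\\ r(\Delta+mb-a)=1,\qquad r^2(mb^2-a^2)\le C_V^2.\end{gathered}\tag{9}$$

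The logarithms are principal. The choice $a=b=0$ is always allowed and gives $\lambda_n=2\pi inr$. Rate and CV therefore impose no positive lower bound on the damping. They can, however, force the first harmonic to exist.

Let $y_*=1.6275\ldots$ be the positive root of

$$(3-\sqrt3)(1+1/y)=2\log y+\log\big(\sqrt3+(\sqrt3-1)y\big),$$

and put

$$a_*=\frac{\sqrt3}{\sqrt3+(\sqrt3-1)y_*},\qquad c_*=\frac{\sqrt{3-a_*^2}}{3-a_*+(3-\sqrt3)/y_*}=0.5107\ldots\tag{10}$$

**Theorem 3.** *Every admissible neuron with $C_V<c_*$ has a first harmonic. There are IF neurons without a first harmonic whose CV is arbitrarily close to $c_*$.*

The proof is in Appendix C.

### D. Constraints from skewness and higher cumulants

Theorem 2 with $k=2$ gives the exact region for given rate, CV and skewness. The following bounds, proved in Appendix D, are easier to use. Define

$$\Sigma=\tfrac16\,\mathrm{Sk}\,C_V^3-\tfrac14\,C_V^4.$$

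This is the variance of $r\theta$ under the probability measure $r\sigma$, so $\Sigma\ge0$.

**Theorem 4.** *Consider an admissible neuron.*

*(a) If $16\pi^2n^2\Sigma\le1$, then $\lambda_n$ exists and*

$$\left|\frac r{\lambda_n}+\frac{C_V^2}2+\frac i{2\pi n}\right|\le4\pi n\Sigma.\tag{11}$$

*(b) Suppose that $\rho>0$ and that $\lambda_n$ exists. There are constants $C$ and $q<1$, depending on the neuron and on $n$, with the following property. For all large $k$, every admissible neuron with the same first $k$ cumulants has an $n$th harmonic within $Cq^k$ of $\lambda_n$.*

Since $C_V^2\le\frac23\mathrm{Sk}\,C_V$ and $\Sigma/C_V^2\le\frac16\mathrm{Sk}\,C_V$, Eq. (11) implies

$$\operatorname{Re}\lambda_1\sim-2\pi^2rC_V^2,\qquad\operatorname{Im}\lambda_1\sim2\pi r\qquad\text{as }\mathrm{Sk}\,C_V\to0,$$

uniformly over IF neurons. This proves the law of Refs. [4,5] under a condition on the skewness. The Corollary shows that a small CV alone is insufficient.

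Part (b) also gives a way to find $\lambda_n$ without continuing $P_L$. One matches $k$ cumulants by a neuron (7), which is possible by Theorem 2, and solves its characteristic equation.

## IV. Results for specific neuron models

### A. Poisson model with absolute refractoriness and gamma model

The Poisson model with absolute refractoriness is canonical, with $p=m_1=1$ and $a_1=0$. By Theorem 2, it has the smallest CV among admissible neurons with its rate and first harmonic.

The gamma model with rate parameter $\nu$ and any real shape $\alpha>0$ is admissible, with $\eta=\alpha1_{(0,1/\nu)}$. Here $\Phi=\alpha\log(1+s/\nu)$, so the oscillatory modes are exactly

$$\lambda_n=\nu(e^{2\pi in/\alpha}-1),\qquad 1\le n<\alpha/2.$$

This gives the range of $n$ for non-integer $\alpha$, which Ref. [5] left open.

The gamma model with integer shape also minimizes the skewness. Theorem 2 with $k=2$ and $\mathcal N=\emptyset$ gives the sharp bound

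$$\mathrm{Sk}\ge\frac{2(m-a^3)}{(m-a^2)^{3/2}},\qquad\text{where}\quad C_V^2=\frac{m-a^2}{(m-a)^2},\quad m\in\mathbb N,\quad0\le a<1.$$

At $C_V=1/\sqrt m$, this reads $\mathrm{Sk}\ge2C_V$. Leaky neurons have been observed to lie near that line [5,16]. The bound sharpens the known positivity of the skewness of diffusion hitting times [17].

### B. Leaky integrate-and-fire model

**Theorem 5.** *Let $\Delta=0$ and $f(v)=\mu-v$ on $[V_{\rm r},V_{\rm th}]$. If*

$$\mu\le\tfrac12(V_{\rm r}+V_{\rm th}),$$

*there is no oscillatory mode, whatever the noise intensity and the drift or barrier below the reset.*

*The midpoint is sharp. For $f=\mu-v$ without a barrier, there is a noise intensity $D_0\approx0.055\,(V_{\rm th}-V_{\rm r})^2$ at which an oscillatory mode exists for every $\mu$ slightly above the midpoint.*

The proof is in Appendix E. It establishes the numerical observation in Ref. [7]. It also agrees with the transition at $\mu=0.51$ found in Ref. [5] for $V_{\rm r}=0$, $V_{\rm th}=1$ and $D=1/16$.

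## V. Discussion

For general renewal neurons, finitely many ISI moments leave the location of an oscillatory mode free. For white-noise-driven IF neurons, the possible combinations of modes and moments are described, up to closure, by the explicit family (7). The difference comes from one property: the density $\eta$ lies within one unit above a decreasing integer staircase. This property yields both the uniqueness of each harmonic and the comparison with canonical neurons.

### A. Extensions

The proof of Theorem 2 uses only values of $\Phi$ and $\Phi'$ at non-real points. Measured values of $\Phi(i\omega)$ can therefore be added to the data, each raising $d$ by two. The constraints also provide a model test. A mode that violates Eq. (9) for every $n$ excludes all neurons of the form (1) at once.

### B. Open questions

Our results concern oscillatory modes. Real eigenvalues or a branch cut in $(-\infty,-\rho]$ may decay more slowly than $\lambda_1$, so Theorem 3 asserts existence of the first harmonic and not its dominance. We have not treated the coupling coefficients needed for time-dependent input, or the effect of sampling errors in the cumulants. Colored noise and adaptation fall outside Lemma 1, and it is open which constraints survive there.

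## Appendix A: Proof of Lemma 1

Let $w(v)=\exp\int_{V_{\rm r}}^vf/D$, and let $\mathcal Lu=D(wu')'/w$ be the backward operator. First take a finite barrier. Let $u$ and $g$ solve $\mathcal Ly=sy$ with

$$u(v_-)=1,\quad u'(v_-)=0,\qquad g(V_{\rm th})=0,\quad(wg')(V_{\rm th})=-1.$$

Then $P_L=e^{-\Delta s}u(V_{\rm r})/u(V_{\rm th})$ [18]. The Wronskian $w(u'g-ug')$ is constant and equals $u(V_{\rm th})$, so

$$P_L=\frac{e^{-\Delta s}}{g(V_{\rm r})K(s)},\qquad K=K_--\frac{g'}g(V_{\rm r}),\qquad K_-=\frac{u'}u(V_{\rm r}).\tag{A1}$$

As a function of $s$, $g(V_{\rm r})$ is entire of order $1/2$. Its zeros are the simple Dirichlet eigenvalues $-1/\theta_j$ of $\mathcal L$ on $(V_{\rm r},V_{\rm th})$. By Hadamard's theorem, it is proportional to $\prod_j(1+\theta_js)$. This produces the term $N$ in Eq. (4).

Put $y=u/u(V_{\rm r})$ below the reset and $y=g/g(V_{\rm r})$ above it. Integration by parts gives

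$$K=\int_{v_-}^{V_{\rm th}}w\big(|y'|^2+s|y|^2/D\big)\,dv,$$

and $K_-$ is the same integral over $(v_-,V_{\rm r})$. Both functions are analytic off the negative axis, nonnegative for $s>0$, and have nonnegative imaginary part on $\mathbb H$. Such functions are called complete Bernstein functions. They are closed under pointwise limits on $s>0$, and those with $K(0+)>0$ satisfy

$$\log\frac{K(s)}{K(0+)}=\int_0^\infty\frac{s\,\zeta(\theta)}{1+\theta s}\,d\theta,\qquad0\le\zeta\le1$$

[19, Theorems 6.2 and 6.10, Corollary 7.6]. Together with $P_L(0+)=1$, this proves Eqs. (3) and (4). The mass of $\sigma$ is $\lim_{s\downarrow0}\Phi(s)/s=\kappa_1$.

If there is no barrier, let $v_-\to-\infty$. Almost every path is bounded before it reaches the threshold, so $P_L(s)$ converges for $s>0$. Hence $K$ and $K_-$ converge to complete Bernstein functions, and Eq. (A1) and the conclusion persist. ∎

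## Appendix B: Canonical neurons

### 1. Proof of Lemma 3

(i) Let $\alpha_j$ be the mean of $\eta$ on the $j$th block. On that block,

$$\eta(\theta)=\left\lfloor\alpha_j+\frac{\theta-b_{j-1}}{b_j-b_{j-1}}\right\rfloor.\tag{B1}$$

There is a downward jump at $b_j$ exactly when $\lceil\alpha_j\rceil>\lfloor\alpha_{j+1}\rfloor$, where $\alpha_{p+1}=0$. This is an open condition.

Conversely, these inequalities imply $\lfloor\alpha_1\rfloor\ge\dots\ge\lfloor\alpha_p\rfloor\ge0$. Then (B1) is admissible, with $N=\lfloor\alpha_j\rfloor$ on the $j$th block. We may thus use the $\alpha_j$, the points $0<b_1<\dots<b_p$ and, for odd $d$, the number $\Delta>0$ as coordinates. The choice $\alpha_j=1/2$ shows that $\Omega_d$ is nonempty. Continuity of integrals follows from (B1) by dominated convergence.

(ii) Pass to a subsequence of fixed index along which $\Delta$ and the masses of the terms in Eq. (8) converge, and $a_j,b_j$ converge in $[0,\infty]$. There are three cases.

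- If $b_j\to0$, the $j$th term tends to a multiple of $\delta_0$.
- If $b_j\to\infty$, bounded mass forces $m_j=1$ eventually and $a_j\to\infty$. The bound on $\kappa_{k+1}$ then makes the mass of the term vanish.
- Otherwise $m_j$ is bounded and may be taken constant. The term tends to one of the same form, possibly with $a_j=b_j$.

The intervals $(a_j,b_j)$ remain disjoint, so the limit is canonical. Each surviving term gives at most one downward jump, and a new atom at zero requires the loss of a term. The index therefore cannot increase. The statements about cumulants follow from uniform integrability and Fatou's lemma. ∎

### 2. Proof of Lemma 4

This is an elementary case of Yamazato's converse results [11]. Write

$$e^{\Delta s}P_L=H\prod_j(1+b_js)^{1-m_j},\qquad H=\prod_j\frac{1+a_js}{1+b_js}.$$

If $H(\infty)\neq0$, divide $H$ by $1+\epsilon s$ with small $\epsilon>0$. Its poles and zeros interlace, so $H$ is now the transform of a finite mixture of exponentials. Partial fractions give

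$$1/H=1+s/\beta+(\gamma/\beta)(1-\tilde H),\qquad\beta,\gamma>0,$$

where $\tilde H$ is a mixture with one exponential fewer. The last term is absent for a single exponential.

This is the first-step equation for the time a birth–death chain needs to move up one state, with upward rate $\beta$ and downward rate $\gamma$. By induction, $H$ describes such a passage in a finite chain with one state per pole. For each $j$, append $m_j-1$ further states with upward rate $1/b_j$ and downward rate $\epsilon'>0$. The passage transform is a ratio of polynomials that depend continuously on $\epsilon'$. At $\epsilon'=0$ it is the required product, and its denominator vanishes only at the points $-1/b_j$ and $-1/\epsilon$.

Choose points $x_i$ and masses $\nu_i>0$ such that the rates are $1/[\nu_i|x_{i\pm1}-x_i|]$. The two polynomials are the values, at the initial and final states, of the solution of

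$$u(x)=1+s\int_{y\le x}(x-y)u(y)\,\nu(dy),\qquad\nu=\sum_i\nu_i\delta_{x_i}.$$

Approximate $\nu$ weakly by smooth positive densities $\varrho$ on a compact interval. The Neumann series shows that $u(x)$ converges locally uniformly in $s\in\mathbb C$. Finally, the substitution $v=\int\sqrt{D\varrho}\,dx$ turns the generator $\varrho^{-1}\partial_x^2$ into $D\partial_v^2+f\partial_v$ with smooth $f$. Choosing $\epsilon$, $\epsilon'$ and $\varrho$ in this order proves the lemma. ∎

## Appendix C: Proof of Theorem 3

Call a neuron *critical* if $\Phi$ continues analytically from $\mathbb H$ across a point $s_0<0$, near which $\Phi-2\pi i$ is real on the real axis and at which it has a multiple zero.

**1. A critical neuron with $\Delta>0$ has no first harmonic.** Changing $\Delta$ by $\epsilon$ turns Eq. (6) into $(\Phi-2\pi i)/s=-\epsilon$. For small $\epsilon$ of suitable sign, the multiple zero produces a solution in $\mathbb H$ near $s_0$. An existing first harmonic would persist as a second solution, contradicting Theorem 1.

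**2. The smallest CV of a critical neuron of index at most 3 is $c_*$.** Scale time so that

$$\Phi=\Delta s+m\log(1+s)-\log(1+as),\qquad0\le a<1.\tag{C1}$$

Then $\kappa_1=\Delta+m-a$ and $\kappa_2=m-a^2$. At $s_0=-x$, the condition $\operatorname{Im}\Phi=2\pi$ leaves two cases: $m=2$ with $1<x<1/a$, or $m=3$ with $x>1/a$. In both,

$$\varphi(x):=\Phi(-x)-2\pi i=-\Delta x+m\log(x-1)-\log|1-ax|.$$

Put $y=x-1$ and $t=ay/(ax-1)$. The conditions $\varphi=\varphi'=0$ become

$$a=\frac t{t+(t-1)y},\qquad\Delta=\frac{m-t}y,$$

$$B(t,y):=(m-1)\log y+\log|t+(t-1)y|-(m-t)(1+1/y)=0.$$

The range is $t\le0$ for $m=2$ and $1<t\le3$ for $m=3$. As a function of $y$, $B$ increases from $-\infty$ to $\infty$ with positive derivative. Also, $\partial_tB=ax^2/y$. Each $t$ therefore gives one critical neuron, and $dy/dt<0$ for $t\ne0$.

Differentiating $\varphi=\varphi'=0$ along this curve gives

$$d\Delta=\frac{da}{1-ax},\qquad\frac{ax}{(1-ax)^2}\,da=\frac{m-t^2}{y^2}\,dy.$$

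Thus $da/dt$ has the sign of $t^2-m$, and

$$d\log C_V=-a\left[\frac1{\kappa_2}+\frac x{(1-ax)\kappa_1}\right]da.$$

For $m=2$, the bracket is positive. For $m=3$, it is negative, because

$$\frac{(ax-1)\kappa_1}x=\frac at\,\frac{3-t+(3-a)y}{1+y}<a(3-a)<\kappa_2.$$

The minima of the CV on the two curves therefore lie at $t=-\sqrt2$ and $t=\sqrt3$. The first has $y=4.78\ldots$ and $C_V=0.541\ldots$. The second has $y=y_*$, $\Delta>0$ and $C_V=c_*$.

**3. Neurons of index at most 3 with $C_V<c_*$ have a first harmonic.** Among those without one, the smallest CV is attained, by Lemma 3(ii) and continuity. By Steps 1 and 2, it is at most $c_*$. The minimizer is not deterministic, so it has the form (C1). We show that it is critical, after which Step 2 finishes the argument.

Increasing $\Delta$ by $\epsilon>0$ lowers the CV and so creates a first harmonic $s_\epsilon$. As $\epsilon\to0$, these points cannot accumulate in $\mathbb H$.

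Suppose that $s_\epsilon\to\infty$ along a subsequence. Then $(\Delta+\epsilon)s_\epsilon=O(\log|s_\epsilon|)$, so $\Delta=0$. In this case $1/m\le C_V^2<1/3$, so $m\ge4$. Equation (6) gives $\epsilon\operatorname{Re}s_\epsilon\to-\infty$ and $\epsilon\operatorname{Im}s_\epsilon\le2\pi$. Hence $\arg s_\epsilon\to\pi$, which contradicts $(m-1)\arg(1+s_\epsilon)\le2\pi$.

Thus $s_\epsilon$ accumulates at a real point $s_0$. This point differs from $-1$ and $-1/a$, where $\operatorname{Re}\Phi$ diverges. Near $s_0$, the continuation of $\Phi-2\pi i$ is real on the real axis. The two roots $s_\epsilon$ and $\bar s_\epsilon$ merge there, so the minimizer is critical.

**4. General neurons.** Fix $c<c_*$ and $\kappa_1=1$. Let $\Lambda_c$ be the set of first harmonics of canonical neurons of index at most 3 with $C_V\le c$. By Step 3, Lemma 3(ii) and continuity, $\Lambda_c$ is a compact subset of $\mathbb H$.

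Let $T$ be an admissible ISI with $C_V=c$. The ISIs $(1-t)+tT$, $0\le t\le1$, form a weakly continuous path of admissible neurons with $C_V\le c$. The set of $t$ for which the first harmonic exists is open and contains $0$. It is also closed, because Theorem 2 confines that harmonic to $\Lambda_c$. It therefore contains $1$.

**5. Sharpness.** Take a critical neuron with $m=3$ and $t\neq\sqrt3$ close to $\sqrt3$. It has $\Delta>0$. Since $\varphi''=(t^2-3)/y^2\neq0$, the function $\varphi(x)/x$ has a strict local extremum of value zero. For the IF approximations of Lemma 4, the corresponding real function has a nearby extremum of value $\epsilon_i\to0$. Replacing $\Delta$ by $\Delta+\epsilon_i$ makes these IF neurons critical. By Step 1, they have no first harmonic, and their CVs come arbitrarily close to $c_*$. ∎

## Appendix D: Proof of Theorem 4

Take $r=1$, so that $\sigma$ is a probability measure with mean $\bar\theta=C_V^2/2$ and variance $\Sigma$.

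(a) We use a classical estimate for reciprocal Cauchy transforms (see, e.g., Ref. [20]):

$$|E(z)|\le\frac\Sigma{\operatorname{Im}z},\qquad E(z):=\frac1{G(z)}+z-\bar\theta.\tag{D1}$$

To prove it, define $\psi$ by $(\theta-z)(1+\psi)=1/G(z)$, so that $\int\psi\,d\sigma=0$. Integrating the definition gives $E=\int(\theta-\bar\theta)\psi\,d\sigma$. Integrating it against $\bar\psi$ gives

$$\int(\theta-z)|\psi|^2d\sigma=-\int(\theta-\bar\theta)\bar\psi\,d\sigma.$$

Taking imaginary parts yields $\|\psi\|_{L^2(\sigma)}\le\sqrt\Sigma/\operatorname{Im}z$, and (D1) follows by the Cauchy–Schwarz inequality.

Equation (6) is equivalent to $z=z_0+E(z)$, where $z_0=\bar\theta+i/(2\pi n)$. On the disk $|z-z_0|\le4\pi n\Sigma$, the hypothesis gives $\operatorname{Im}z\ge1/(4\pi n)$. By (D1), the map $z\mapsto z_0+E(z)$ sends this disk into itself. Brouwer's theorem gives a fixed point, which proves Eq. (11).

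(b) This is the classical argument for the convergence of Gaussian quadrature. The deterministic case follows from (a). Otherwise, let $\pi_j$ be the Chebyshev polynomial of degree $j$ for $[0,1/\rho]$, bounded by one there. The function $[1-\pi_j(\theta)^2/\pi_j(z)^2]/(\theta-z)$ is a polynomial in $\theta$ of degree $2j-1$. If a neuron with transform $\tilde G$ shares the first $k\ge2j+1$ cumulants, then

$$|G(z)-\tilde G(z)|\le\frac{2\int\pi_j^2\,d\sigma}{|\pi_j(z)|^2\operatorname{Im}z}\le\frac2{|\pi_j(z)|^2\operatorname{Im}z}.$$

This decays geometrically in $j$, uniformly near $z_n=-1/\lambda_n$. The zero of $G-2\pi in$ at $z_n$ is simple by Theorem 1, so Rouché's theorem gives the claim. ∎

## Appendix E: Proof of Theorem 5

### 1. A flux criterion for a real spectrum

We use the notation of Appendix A. Let $\chi_j$ be the real orthonormal Dirichlet eigenfunctions in $L^2((V_{\rm r},V_{\rm th}),w\,dv)$. Their boundary fluxes are $J_j^-=(w\chi_j')(V_{\rm r})$ and $J_j^+=(w\chi_j')(V_{\rm th})$. We claim that, for any drift and $\Delta=0$, there is no oscillatory mode if

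$$|J_j^+|\le|J_j^-|\qquad\text{for all }j.\tag{E1}$$

Suppose $P_L(s)=1$ with $s\in\mathbb H$. Let $\mathcal Lu=su$ with $u(V_{\rm r})=1$ and $u'(V_{\rm r})=K_-(s)$. By Eq. (A1), $u(V_{\rm th})=1$. Let $\mathcal Lh=0$ with $h(V_{\rm r})=1$ and $h(V_{\rm th})=0$. Green's identity gives

$$\langle u,\chi_j\rangle=\frac{D\theta_j(J_j^--J_j^+)}{1+\theta_js},\qquad\langle h,\chi_j\rangle=D\theta_jJ_j^-,\qquad s\langle u,h\rangle=-DK_-(s).$$

By Parseval's identity,

$$K_-(s)+D\sum_j\theta_j^2J_j^-(J_j^--J_j^+)\frac s{1+\theta_js}=0.$$

Under (E1), all coefficients are nonnegative. The first is positive, because $J_1^-$ and $J_1^+$ have opposite signs. Since $\operatorname{Im}K_-\ge0$, the left-hand side has positive imaginary part, a contradiction.

### 2. Verification for the leaky model

Put $x=(v-\mu)/\sqrt D$. The hypothesis on $\mu$ means $|x_{\rm r}|\le x_{\rm th}$. Writing $\chi_j=e^{x^2/4}y$ gives

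$$y''+Vy=0,\qquad V=\omega^2-x^2/4,\qquad\omega^2=1/\theta_j+1/2.$$

The fluxes are proportional to $e^{-x^2/4}y'$. It therefore suffices to show $|y'(x_{\rm th})|\le|y'(x_{\rm r})|$.

Let $y_e$ and $y_o$ be the even and odd solutions with $y_e(0)=1$ and $y_o'(0)=\omega$, and put $R=y_e^2+y_o^2$. The Wronskians of $y$ with $y_e$ and $y_o$ are constant, so $y'^2R$ takes the same value at all zeros of $y$. As $R$ is even, it remains to show that $R$ increases for $x>0$.

We use a Sonin-type argument. The function $R$ satisfies $R'''+4VR'=xR$, with $R(0)=1$ and $R'(0)=R''(0)=0$. Hence $R'\sim x^3/6$ near zero. Define

$$\mathcal E=\tfrac12R''^2+2VR'^2-xRR'.$$

Then $\mathcal E(0)=0$ and $\mathcal E'=-R'(R+2xR')$. At a first positive zero of $R'$, we would have both $\mathcal E<0$ and $\mathcal E=R''^2/2\ge0$. So $R'>0$ for all $x>0$, and (E1) holds.

### 3. Sharpness of the midpoint

Without a barrier, $P_L(-\nu)=U(x_{\rm r})/U(x_{\rm th})$. Here $U$ is proportional to $e^{x^2/4}$ times the parabolic cylinder function of order $\nu$ at $-x$ [18]. Near $\nu=2$, normalize it as

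$$U=u_e+\beta(\nu)u_o,\qquad\beta(\nu)=\sqrt2\,\frac{\Gamma((1-\nu)/2)}{\Gamma(-\nu/2)},$$

where $u_e$ and $u_o$ are the even and odd solutions of $u''-xu'+\nu u=0$ with $u_e(0)=u_o'(0)=1$. We have $\beta(2)=0$ and $\beta'(2)=-\sqrt{2\pi}$. At $\nu=2$,

$$u_e=1-x^2,\qquad u_o=x\Big[1-\sum_{j\ge1}\frac{(x^2/2)^j}{(4j^2-1)\,j!}\Big].$$

Thus $u_o$ has one positive zero, $x_0=2.124\ldots$, and $u_o'(x_0)<0$. Green's identity gives

$$e^{-x_0^2/2}\,u_o'(x_0)\,\partial_\nu u_o(x_0)=\int_0^{x_0}e^{-x^2/2}u_o^2\,dx>0,$$

so $\partial_\nu u_o(x_0)<0$.

Choose $D_0=(V_{\rm th}-V_{\rm r})^2/(4x_0^2)$, and let $\mu$ exceed the midpoint by $\delta\sqrt{D_0}$. Since $u_e(x_0)\ne0$, Eq. (2) is locally equivalent to

$$X(\nu,\delta):=U(x_0-\delta)-U(-x_0-\delta)=0.$$

We have $X(2,\delta)=4x_0\delta$, while

$$X(\nu,0)=2\beta(\nu)u_o(x_0)=C(\nu-2)^2+O(|\nu-2|^3),\qquad C>0.$$

Substituting $\nu=2+\sqrt\delta\,\xi$ gives $X/\delta\to C\xi^2+4x_0$, locally uniformly as $\delta\downarrow0$. The limit has non-real zeros. By Hurwitz's theorem, so does $X$ for every small $\delta>0$. ∎
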